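# Tight Sample Complexity Bounds for Learning Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum-product network represents a probability distribution by nested mixtures and products. Aden-Ali and Ashtiani proved that tree-structured networks can be learned in total variation from a sample that is linear in the number of parameters, up to logarithmic factors. Their work leaves open the case of general networks, and whether those factors are necessary. We resolve both questions. For networks with $s$ edges on $n$ binary variables, the worst-case sample complexity at accuracy $\varepsilon$ is $\Theta(s\log n/\varepsilon^2)$ when the graph is known, both for trees and for directed acyclic graphs. When the graph is unknown, it stays the same for trees and becomes $\Theta(s\log s/\varepsilon^2)$ in general. In particular, the sample complexity is superlinear in the number of parameters, even for a fixed tree and constant accuracy. For arbitrary graphs and arbitrary leaf classes of finite pseudo-dimension, we prove an agnostic upper bound with a single logarithm, and we show that a logarithm is also necessary for Gaussian leaves.

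## 1 Introduction

Distribution learning asks for an approximation of an unknown probability measure from independent samples. In high dimension, a common way to model that measure is to build it from simple ones by repeating two operations,
$$
(\phi_1,\dots,\phi_r)\mapsto \sum_j w_j\phi_j \qquad\text{and}\qquad (\phi_1,\dots,\phi_r)\mapsto \phi_1\otimes\cdots\otimes\phi_r .
$$
The resulting models are called *sum-product networks* (SPNs), or probabilistic circuits [9, 22]. They arise in three typical ways.

1. *Hierarchical mixtures.* Alternately clustering the observations and splitting the variables gives a tree. A mixture of product distributions is the case of one sum node.
2. *Models with hidden states.* Hidden Markov models and latent tree models have small networks because intermediate distributions are reused. The graph is then a directed acyclic graph (DAG).
3. *Learned architectures.* Often only a size budget is fixed, and the graph is selected from the data.

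Aden-Ali and Ashtiani [1] began the study of the sample complexity of these models. They showed that a tree with $k$ mixing weights and $m$ Gaussian leaves in dimension $d$ can be learned from $\widetilde O((md^2+k)/\varepsilon^2)$ samples, and gave a similar bound for discrete leaves. Two questions remain. Does such a bound hold when nodes are shared? And is the true answer simply the number of parameters divided by $\varepsilon^2$, as it is for Ising and Gaussian graphical models [11]?

Our starting point is an argument of Weihs and Schaeffer [25] in multiple operator learning. They control the entropy of linear combinations of products of networks by rounding the parameters and exchanging one factor at a time. In an SPN, the same exchange can be performed in $L^1$ at a cost that depends on neither depth nor sharing. This leads to a positive answer to the first question. Rounding to a polynomially fine grid costs a logarithm per parameter, and we prove that no learner can avoid this cost. The answer to the second question is therefore negative.

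### 1.1 Contributions

1. We prove **agnostic upper bounds for general networks**, with any leaf classes of finite pseudo-dimension (Theorem 3.1). For Gaussian leaves the bound is $O(W\log(W/\varepsilon)/\varepsilon^2)$, where $W\asymp md^2+k$.
2. We determine the **sample complexity of binary networks up to absolute constants**, for trees and DAGs, with known or unknown graph (Theorem 3.4). The main ingredient is a tree that amplifies small parameter changes while keeping the information in each observation bounded (Proposition 3.3).
3. We prove **superlinear lower bounds for Gaussian leaves** (Theorem 3.5). Deep networks require a logarithmic factor. Even mixtures of spherical Gaussians require an unbounded factor.

### 1.2 Informal Statement of the Main Results

The precise statements are in Section 3.

**Theorem 1.1 (informal).** *Consider SPNs with $s$ edges on $n$ binary variables, in which no sum node feeds another sum node. In both the realizable and the agnostic setting, the worst-case number of samples needed for accuracy $\varepsilon$ and confidence $1-\delta$ is*
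$$
\Theta\!\left(\frac{V+\log(1/\delta)}{\varepsilon^2}\right),
$$
*with $V$ as follows.*

| | known graph | unknown graph |
|---|---|---|
| **tree** | $s\log n$ | $s\log n$ |
| **DAG** | $s\log n$ | $s\log s$ |

*For a known graph with $d$-dimensional Gaussian leaves, the worst case over graphs with $s$ edges is $\Theta(sd^2\log s/\varepsilon^2)$ at constant confidence, whenever $d/\varepsilon$ is at most polynomial in $s$.*

### 1.3 Related Works and Literature Review

**Sum-product networks and mixtures.** The closest work is [1], which builds on the compression schemes developed in [3] for Gaussian mixtures. The known conversion of a DAG into a tree has quasi-polynomial size [26], so it does not extend [1] to a polynomial bound. For mixtures of $k$ axis-aligned Gaussians, [3] determines the rate $kd/\varepsilon^2$ up to logarithms. Lecestre [16] treats a single mixture of classes of finite pseudo-dimension using $\rho$-estimators [4]. Our estimator for general leaves is a smoothed form of the modified minimum distance estimator of [19].

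**Parameter counting.** Bounds based on sign patterns of polynomials [24] are standard. They were applied to tensor networks in [15], and our upper bound for discrete leaves is a routine application as well. Superlinear VC dimension is known for neural networks [18] and for finite automata [13]. Our lower bound for unknown DAGs uses the same counting principle as the latter. Such results do not give lower bounds for a fixed SPN, which has no threshold gates or negative weights, and which generates its own inputs.

**Recursions on trees.** Our construction operates near the second-moment threshold of Kesten and Stigum [14]. Its analysis writes a composed kernel as an expectation over a branching process, as was done for neural network kernels in [17].

Section 2 collects definitions and tools. Section 3 states the results and outlines the arguments, Section 4 contains the proofs, and Section 5 discusses what remains open.

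## 2 Background

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants. We write $P[f]=\int f\,dP$, use $P_N$ for an empirical measure, and identify densities with their distributions. We make the usual measurability assumptions for suprema of empirical processes.

### 2.1 Sum-Product Networks

The variables $x_1,\dots,x_n$ take values in $\sigma$-finite measure spaces, and densities refer to the product measures.

**Definition 2.1 (Structure).** A *structure* $G$ is a rooted DAG consisting of leaves, sum nodes and product nodes. Each node has a nonempty *scope* in $\{1,\dots,n\}$, and the root has full scope. We require the following.

- The children of a sum node have the same scope as that node.
- The scopes of the children of a product node partition its scope.
- Each leaf $\ell$ carries a class $\mathcal F_\ell$ of probability densities on the variables in its scope.

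The structure is *reduced* if every product node has at least two children and no sum node is a child of a sum node. It is *binary* if every leaf carries all distributions of one $\{\pm1\}$-valued variable.

Every tree can be reduced by merging nodes, without adding edges or changing its distributions.

A parameter assignment consists of *blocks*: a probability vector $w_u$ on the outgoing edges of each sum node $u$, and a density $f_\ell\in\mathcal F_\ell$ at each leaf. Evaluating the graph gives a density $\Phi(w,f)$. We write $\mathcal P_G$ for the set of these densities. For a finite collection $\mathfrak G$ of structures, we set $\mathcal P_{\mathfrak G}=\bigcup_{G\in\mathfrak G}\mathcal P_G$.

An *induced tree* is obtained by starting at the root and following one edge out of each sum node and all edges out of each product node [27]. No node is reached twice, since two paths to it would split at a product node, whose children have disjoint scopes. Expanding the products gives
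$$
\Phi(w,f)=\sum_{T}\ \prod_{\text{sum edges }a\in T}w_a\prod_{\text{leaves }\ell\in T}f_\ell, \tag{1}
$$
where $T$ ranges over induced trees. We also use (1) for nonnegative blocks that are not normalized. The next lemma is the $L^1$ counterpart of the exchange of factors in [25].

**Lemma 2.2 (Exchange of blocks).** *Suppose that $G$ has at most $W$ blocks. Let $(w,f)$ and $(w',f')$ consist of nonnegative blocks, each of total mass at most $1+1/W$. Then*
$$
\|\Phi(w,f)-\Phi(w',f')\|_1\le 3\Big(\sum_u\|w_u-w'_u\|_1+\sum_\ell\|f_\ell-f'_\ell\|_1\Big).
$$

### 2.2 Sample Complexity

**Definition 2.3 (Sample complexity).** We let $N^{\rm agn}(\mathfrak G,\varepsilon,\delta)$ be the least sample size at which some learner returns, for every distribution $P$ and with probability at least $1-\delta$, a distribution $\widehat P$ satisfying
$$
\mathrm{TV}(\widehat P,P)\le 3\inf_{\phi\in\mathcal P_{\mathfrak G}}\mathrm{TV}(\phi,P)+\varepsilon .
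$$
The quantity $N^{\rm real}\le N^{\rm agn}$ is defined by requiring this only for $P\in\mathcal P_{\mathfrak G}$.

Our upper bounds use learners with output in $\mathcal P_{\mathfrak G}$. Our lower bounds hold for arbitrary learners and rely on the following notion.

**Definition 2.4 (Signals).** A *signal* relative to a probability measure $Q$ is a function $A\ge-1$ with $Q[A]=0$, so that $(1+A)Q$ is a distribution. A finite set of signals is a *$(v,\kappa,\gamma)$-family* if all distinct members $A,A'$ satisfy
$$
Q[A^2]=v,\qquad \|A\|_{L^4(Q)}\le\kappa\sqrt v,\qquad 0\le Q[AA']\le(1-\gamma)v .
$$
We call $Q[AA']/v$ the *correlation* of $A$ and $A'$.

**Lemma 2.5 (Testing bound).** *Consider a $(v,\kappa,1/2)$-family of size $M\ge8$, and suppose that $t=17\kappa^2\varepsilon/\sqrt v\le1$. The distributions $(1+tA)Q$ have pairwise total variation distance at least $17\varepsilon/8$ and Kullback–Leibler divergence at most $t^2v$ from $Q$. Learning them to accuracy $\varepsilon$ with probability $2/3$ requires $c\log M/(\kappa^4\varepsilon^2)$ samples.*

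### 2.3 Classical Complexity Estimates

The *pseudo-dimension* of a function class is the VC dimension of the sets $\{(x,y):f(x)>y\}$. We use five published results.

- **(F1)** If the sets $\{\phi>\psi\}$ with $\phi,\psi\in\mathcal P_{\mathfrak G}$ have VC dimension at most $V$, where $V\ge1$, then $N^{\rm agn}\lesssim(V+\log(1/\delta))/\varepsilon^2$. This is attained by Yatracos' minimum distance estimator [10].
- **(F2)** Given $m\ge r$ polynomials of degree at most $\Delta$ in $r$ variables, the vector recording which of them are positive takes at most $2(2em\Delta/r)^r$ values [24], [2, Theorem 8.3].
- **(F3)** A class of $[0,B]$-valued functions of pseudo-dimension at most $D$, where $D\geq1$, contains a $\zeta$-cover in $L^1(P)$ of size at most $(CB/\zeta)^D$, for every probability measure $P$ and $0<\zeta\le B$ [12].
- **(F4)** For a class of sets with growth function $\Gamma$, the probability that some set $E$ satisfies $P_N(E)-P(E)>y\sqrt{P_N(E)}$ is at most $4\Gamma(2N)e^{-Ny^2/4}$ [23], [6]. Integrating this bound gives $\mathbb E\sup_E(P_N(E)-2P(E))_+\lesssim\log(4\Gamma(2N))/N$.
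- **(F5)** For $1\le r\le d/2$ and $0<\zeta<1$, there are at least $(c/\zeta)^{r(d-r)}$ orthogonal projections of rank $r$ in $\mathbb R^d$ at pairwise Frobenius distance at least $\zeta\sqrt r$ [21].

## 3 Main Results

Our only assumption concerns the leaves.

**Assumption L.** Each $\mathcal F_\ell$ has pseudo-dimension at most $D_\ell$, where $D_\ell\ge1$. We set
$$
W(G)=\#\{\text{edges out of sum nodes}\}+\sum_\ell D_\ell .
$$

A *categorical* leaf carries all distributions on a finite set, and we take $D_\ell$ to be the size of that set. For $d$-dimensional Gaussians we take $D_\ell=\binom{d+2}{2}$, since their log-densities are quadratic polynomials. In both cases $W(G)$ is the number of parameters up to a constant factor. Means and covariances are unrestricted.

### 3.1 Upper Bounds for General Networks

**Theorem 3.1 (Upper bounds).** *Let $\mathfrak G$ be a finite collection of structures with $W(G)\le W$, and let $\varepsilon,\delta\in(0,1/2]$.*

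*(a) We have*
$$
N^{\rm agn}(\mathfrak G,\varepsilon,\delta)\lesssim\frac{W\log(W/\varepsilon)+\log(|\mathfrak G|/\delta)}{\varepsilon^2}.
$$

*(b) If all leaves are categorical, $\log(W/\varepsilon)$ can be replaced by $\log(2W)$. If the structures are also reduced, it can be replaced by $\log(2n)$.*

### 3.2 An Amplifying Network

Fix a $(v,\kappa,\gamma)$-family relative to a measure $Q_0$, whose members we call *seeds*. Put $\beta=(2+v)^{-1/2}$. Let $U$ be the uniform distribution on $\{\pm1\}$, and let $\mathbf 1_+$ and $\mathbf 1_-$ be the two point masses.

**Definition 3.2 (Amplifying network).** Let $P_1,\dots,P_4$ be distributions with a common reference measure $Q$. An *amplification step* forms
$$
\tfrac\beta2\,\mathbf 1_+\otimes P_1\otimes P_2+\tfrac\beta2\,\mathbf 1_-\otimes P_3\otimes P_4+(1-\beta)\,U\otimes Q\otimes Q, \tag{2}
$$
with new reference measure $U\otimes Q\otimes Q$. A *selection step* forms
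$$
\tfrac12\,\mathbf 1_+\otimes P_1+\tfrac12\,\mathbf 1_-\otimes P_2, \tag{3}
$$
with new reference measure $U\otimes Q$. The network $\mathcal T_{h,b}$ is the complete tree with $h$ levels of amplification steps and, above them, $b$ levels of selection steps. It has $J=2^b4^h$ input *slots*. Each slot receives a distribution $(1+A)Q_0$, where $A$ is a seed.

**Proposition 3.3 (Amplification).** *Suppose that $\kappa\ge2$ and $\kappa\sqrt v\le1/6$, and set $\lambda=(4+2v)/(4+v)>1$. If there are $q\ge2^{32}$ seeds and $\gamma\ge32\lambda^{-h}$, then the output signals of $\mathcal T_{h,b}$ contain a $(v,\kappa,1/2)$-family of size at least $q^{J/32}$.*

The seeds may thus be exponentially close in $h$, while the outputs are separated by a constant and obey the same moment bounds as the seeds.

### 3.3 Matching Lower Bounds

**Theorem 3.4 (Binary networks).** *There are absolute constants $C_0,\varepsilon_0>0$ for which the following holds. Let $C_0n\le s\le2^{n/2}$, $\varepsilon\le\varepsilon_0$ and $\delta\le1/3$. Let $\mathfrak D$ be the collection of reduced binary structures on $n$ variables with at most $s$ edges, and let $\mathfrak T\subset\mathfrak D$ consist of the trees. For both $N=N^{\rm real}$ and $N=N^{\rm agn}$,*
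$$
\max_{G\in\mathfrak T}N(\{G\},\varepsilon,\delta)\asymp\max_{G\in\mathfrak D}N(\{G\},\varepsilon,\delta)\asymp N(\mathfrak T,\varepsilon,\delta)\asymp\frac{s\log n+\log(1/\delta)}{\varepsilon^2}
$$
*and*
$$
N(\mathfrak D,\varepsilon,\delta)\asymp\frac{s\log s+\log(1/\delta)}{\varepsilon^2}.
$$

Some restriction on $s$ is needed. At least $n$ edges are required to reach all variables, and every distribution on $\{\pm1\}^n$ can be learned from $O(2^n/\varepsilon^2)$ samples. When $s$ is polynomial in $n$, Theorem 3.1(b) shows that the same rates hold without requiring the structures to be reduced.

**Theorem 3.5 (Gaussian leaves).** *There are absolute constants $C_0,\varepsilon_0,c>0$ for which the following holds at confidence $2/3$.*

*(a) Let $d\ge1$, $s\ge C_0$ and $\varepsilon\le\varepsilon_0$. Some known tree with at most $s$ edges and $d$-dimensional Gaussian leaves satisfies $N^{\rm real}\ge c\,sd^2\log s/\varepsilon^2$.*

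*(b) Let $k\ge C_0$, $d\ge2k$ and $\varepsilon\le k^{-1/2}$. Learning mixtures of $2k+1$ Gaussians with identity covariance in $\mathbb R^d$ requires $c\,kd\log\log k/\varepsilon^2$ samples.*

Part (a) matches Theorem 3.1(a) whenever $d/\varepsilon$ is at most polynomial in $s$. Part (b) concerns a network with a single sum node and $O(kd)$ parameters.

### 3.4 Proof Sketch

**Step 1: Rounding the network.** Leaf classes such as the Gaussians have no finite $L^1$ cover. For the analysis only, we truncate each leaf relative to a marginal of the best model and round all blocks upward. The rounded network dominates the original except on a small set for each leaf. These sets have low VC dimension, and Lemma 2.2 controls the rounding error.

**Step 2: Preserving moments.** A product increases the variance of a signal, and mixing with the reference measure restores it exactly. The fourth moment stays bounded because the product mostly adds two independent terms. The second moment limits the information in one observation, and the fourth converts $L^2$ separation into $L^1$ separation.

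**Step 3: Amplifying differences.** The correlation of two outputs is the expected product of seed correlations over the last generation of a supercritical branching process. That generation has exponentially many members, so many small differences accumulate.

## 4 Proofs

### 4.1 Proofs of the Background Results

*Proof of Lemma 2.2.* We pass from $(w,f)$ to $(w',f')$ one block at a time. Suppose that the current block changes by $\xi$ in $L^1$. Each term of (1) contains this block at most once. Hence the change in $\Phi$ is bounded pointwise by the sum of the terms containing the block, with the block replaced by the absolute value of its change.

That absolute value is $\xi$ times a normalized block. Every other block is at most $1+1/W$ times a normalized block. The change in $\Phi$ is therefore at most $\xi(1+1/W)^W\le3\xi$ times a probability density. We integrate and sum over the blocks. ∎

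*Proof of Lemma 2.5.* Let $B=A-A'$ for distinct members. With norms taken under $Q$, we have $\|B\|_2^2\ge v$ and $\|B\|_4\le2\kappa\sqrt v$. Hölder's inequality gives
$$
\|B\|_1\ge\frac{\|B\|_2^3}{\|B\|_4^2}\ge\frac{\sqrt v}{4\kappa^2}.
$$
The total variation distance is thus $t\|B\|_1/2\ge17\varepsilon/8$. The Kullback–Leibler divergence from $Q$ is at most the $\chi^2$ divergence, which equals $t^2v$.

Since the pairwise distances exceed $2\varepsilon$, an $\varepsilon$-accurate estimate identifies the member. Fano's inequality [8] then yields $Nt^2v\ge\frac23\log M-\log2$. ∎

### 4.2 Proofs of the Main Results

#### 4.2.1 Upper bounds

*Proof of Theorem 3.1(a).* Let $N\ge C(W\log(W/\varepsilon)+\log(|\mathfrak G|/\delta))/\varepsilon^2$. It suffices to obtain additive error $C\varepsilon$, since $\varepsilon$ can then be rescaled.

**Step 1: The estimator.** Let $\operatorname{clip}$ denote truncation to $[-1,1]$. For densities $\phi,\psi$, set
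$$
T_{\phi,\psi}=\operatorname{clip}\Big(\frac{\phi-\psi}{\varepsilon(\phi+\psi)}\Big)=-T_{\psi,\phi},
$$
with $0/0=0$. This function has the sign of $\phi-\psi$, and it has modulus one wherever $|\phi-\psi|>\varepsilon(\phi+\psi)$. Therefore
$$
\phi[T_{\phi,\psi}]-\psi[T_{\phi,\psi}]\ge\|\phi-\psi\|_1-2\varepsilon. \tag{4}
$$
Define
$$
S(\phi)=\sup_{\psi\in\mathcal P_{\mathfrak G}}\big(\phi[T_{\phi,\psi}]-P_N[T_{\phi,\psi}]\big),
$$
and let $\widehat\phi$ minimize $S$ over $\mathcal P_{\mathfrak G}$ to within $\varepsilon$.

Fix $p\in\mathcal P_{\mathfrak G}$ whose distance to $P$ is within $\varepsilon$ of the infimum. By (4) and antisymmetry,
$$
2\,\mathrm{TV}(\widehat\phi,p)-2\varepsilon\le S(\widehat\phi)+S(p)\le2S(p)+\varepsilon .
$$
By the triangle inequality, it is enough to prove that, with probability at least $1-\delta$,
$$
S(p)=\sup_{\phi\in\mathcal P_{\mathfrak G}}(P_N-p)[T_{\phi,p}]\le2\,\mathrm{TV}(P,p)+C\varepsilon. \tag{5}
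$$
On $\{p>0\}$ we have $T_{\phi,p}=\theta(\phi/p)$, where $\theta(y)=\operatorname{clip}\big(\frac{y-1}{\varepsilon(y+1)}\big)$. The function $\theta$ is nondecreasing and $(2/\varepsilon)$-Lipschitz on $[0,\infty)$.

**Step 2: Rounding.** Fix $G\in\mathfrak G$ and put $\eta=\varepsilon^2/W^2$. Let $p_\ell$ be the marginal density of $p$ on the scope of a leaf $\ell$ of $G$. On $\{p_\ell>0\}$, consider the functions $\min\{f/p_\ell,1/\eta\}$ with $f\in\mathcal F_\ell$. Such a function exceeds $y$ exactly when $y<1/\eta$ and $f>yp_\ell$, so this class has pseudo-dimension at most $D_\ell$. By (F3), it contains an $\eta^2$-cover in $L^1(p_\ell)$ of size at most $(C/\eta^3)^{D_\ell}$.

Let $\phi=\Phi(w,f)\in\mathcal P_G$, and let $r_\ell$ be the element of the cover assigned to $f_\ell$. Define
$$
f_\ell^-=\min\{f_\ell,p_\ell/\eta\},\qquad f_\ell^+=(r_\ell+\eta)p_\ell,\qquad E_\ell=\{f_\ell>f_\ell^+\}.
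$$
Then $\|f_\ell^+-f_\ell^-\|_1\le2\eta$. Two applications of Markov's inequality give
$$
p(E_\ell)\le p_\ell\big(f_\ell/p_\ell>1/\eta\big)+p_\ell\big(f_\ell^-/p_\ell-r_\ell>\eta\big)\le2\eta. \tag{6}
$$
Let $w^+$ be obtained by rounding each weight up to a multiple of $\eta$. Set $\phi^+=\Phi(w^+,f^+)$ and $\phi^-=\Phi(w,f^-)$. All blocks have mass at most $1+1/W$, and so
$$
\phi^-\le\phi,\qquad \phi\le\phi^+\ \text{ outside }\textstyle\bigcup_\ell E_\ell,\qquad\|\phi^+-\phi^-\|_1\le6W\eta\le6\varepsilon^2, \tag{7}
$$
where we used the monotonicity of (1) for the first two claims and Lemma 2.2 for the third. The function $\phi^+$ belongs to a list of size $\exp(CW\log(W/\varepsilon))$ that does not depend on the sample.

**Step 3: A sample from $p$.** Let $p_N$ be the empirical measure of $N$ independent draws from $p$. By (7) and the properties of $\theta$,
$$
p_N[\theta(\phi/p)]\le p_N[\theta(\phi^+/p)]+2\sum_\ell p_N(E_\ell)
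$$
and
$$
p[\theta(\phi^+/p)]\le p[\theta(\phi^-/p)]+12\varepsilon\le p[\theta(\phi/p)]+12\varepsilon .
$$
Consequently,
$$
\sup_{\phi\in\mathcal P_G}(p_N-p)[T_{\phi,p}]\le\max_{\phi^+}(p_N-p)[\theta(\phi^+/p)]+2\sum_\ell\sup_{f_\ell}p_N(E_\ell)+12\varepsilon. \tag{8}
$$
By Hoeffding's maximal inequality, the maximum has expectation at most $C\sqrt{W\log(W/\varepsilon)/N}\lesssim\varepsilon$.

For a fixed function $g$, the sets $\{f>g\}$ with $f\in\mathcal F_\ell$ have VC dimension at most $D_\ell$. By Sauer's lemma, the possible sets $E_\ell$ therefore satisfy $\Gamma(2N)\le(C/\eta^3)^{D_\ell}(2N+1)^{D_\ell}$. From (F4) and (6), we obtain
$$
\sum_\ell\mathbb E\sup_{f_\ell}p_N(E_\ell)\le4W\eta+\frac{CW\log(N/\eta)}{N}\lesssim\varepsilon .
$$
Thus the left side of (8) has expectation at most $C\varepsilon$.

**Step 4: A sample from $P$.** Couple each draw from $P$ with a draw from $p$ so that they differ with probability $\mathrm{TV}(P,p)$. Since $|T_{\phi,p}|\le1$, Step 3 gives
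$$
\mathbb E\sup_{\phi\in\mathcal P_G}(P_N-p)[T_{\phi,p}]\le2\,\mathrm{TV}(P,p)+C\varepsilon .
$$
Changing one observation changes this supremum by at most $2/N$. McDiarmid's inequality [7] and a union bound over $G\in\mathfrak G$ prove (5). ∎

*Proof of Theorem 3.1(b).* For fixed $x$, the expression (1) is a polynomial in at most $W$ weights and leaf probabilities. Its degree is at most $\Delta=W$. In a reduced structure, an induced tree has at most $n$ leaves and $n-1$ product nodes. Each of its sum nodes is the parent of a different one of these nodes, so we may take $\Delta=3n$.

Suppose that the sets $\{\phi>\psi\}$ shatter $m\ge2W$ points. Applying (F2) to each pair of structures gives
$$
2^m\le2|\mathfrak G|^2(em\Delta/W)^{2W}.
$$
Hence $m\lesssim W\log(2\Delta)+\log|\mathfrak G|$, and (F1) completes the proof. ∎

#### 4.2.2 Amplification

*Proof of Proposition 3.3.* Write $P_i=(1+A_i)Q$. The signal of (2) at a point $(\sigma,y,z)$ is
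$$
A=\begin{cases}\beta\big(A_1(y)+A_2(z)+A_1(y)A_2(z)\big),&\sigma=+1,\\ \beta\big(A_3(y)+A_4(z)+A_3(y)A_4(z)\big),&\sigma=-1.\end{cases} \tag{9}
$$
The signal of (3) equals $A_1$ or $A_2$ according to the value of the new bit.

**Step 1: Moments.** We show by induction that every signal in the network has variance $v$ and $L^4$ norm at most $\kappa\sqrt v$. Selection steps average moments, so they preserve both properties.

Under the reference measure, $y$ and $z$ are independent and each $A_i$ is centered. The three terms in either line of (9) are therefore orthogonal, and the variance is $\beta^2(2v+v^2)=v$. Moreover,
$$
\|A_1(y)+A_2(z)\|_4^4\le(2\kappa^4+6)v^2\le\tfrac{19}8\kappa^4v^2,\qquad\|A_1(y)A_2(z)\|_4\le\kappa^2v\le\tfrac16\kappa\sqrt v,
$$
where we used $\kappa\ge2$ and $\kappa\sqrt v\le1/6$. The same bounds hold for the second line. Since $(19/8)^{1/4}+1/6<\sqrt2<1/\beta$, we conclude that $\|A\|_4\le\kappa\sqrt v$.

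**Step 2: Correlations.** Fix two assignments of seeds to the slots. At each step, let $\rho$ be the correlation of the two outputs, and let $\rho_i$ be the correlation of the two $i$-th inputs. By the same orthogonality, an amplification step gives
$$
\rho=\frac12\cdot\frac{\rho_1+\rho_2+v\rho_1\rho_2}{2+v}+\frac12\cdot\frac{\rho_3+\rho_4+v\rho_3\rho_4}{2+v}. \tag{10}
$$
A selection step gives $\rho=(\rho_1+\rho_2)/2$.

Define a random set $R$ of slots by descending from the root, with independent choices at all steps.

- At a selection step, enter one uniformly chosen input.
- At an amplification step, choose one of the pairs $\{1,2\}$ and $\{3,4\}$ uniformly. Enter only its first member, only its second member, or both, with probabilities $\frac1{2+v}$, $\frac1{2+v}$ and $\frac v{2+v}$.

Induction using (10) yields
$$
\rho_{\rm root}=\mathbb E\prod_{j\in R}\rho_{(j)}, \tag{11}
$$
where $\rho_{(j)}\in[0,1]$ is the correlation of the two seeds in slot $j$.

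**Step 3: The set $R$ is large and evenly spread.** Let $Z_i$ be the number of slots reached from amplification level $i$, so that $Z_0=1$ and $|R|$ has the law of $Z_h$. The inequality $\frac1{a+a'}\le\frac14(\frac1a+\frac1{a'})$ gives
$$
\mathbb E Z_{i+1}^{-1}\le\frac{2+v/2}{2+v}\,\mathbb E Z_i^{-1}=\lambda^{-1}\,\mathbb E Z_i^{-1}.
$$
By Markov's inequality,
$$
\Pr\big(|R|\le\lambda^h/8\big)\le1/8. \tag{12}
$$
The law of $R$ is invariant under exchanging the inputs of a selection step, the two pairs of an amplification step, or the members of a pair. These exchanges act transitively on the slots. Hence a uniformly chosen element of $R$ is a uniformly distributed slot.

Let $B$ be the set of slots at which the two assignments agree, and suppose that $|B|\le J/16$. Then $\mathbb E\big[|R\cap B|/|R|\big]=|B|/J\le1/16$, and so
$$
\Pr\big(|R\cap B|\ge|R|/2\big)\le1/8. \tag{13}
$$
Outside the events in (12) and (13), at least $\lambda^h/16$ factors in (11) are at most $1-\gamma$. Therefore
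$$
0\le\rho_{\rm root}\le\tfrac14+e^{-\gamma\lambda^h/16}\le\tfrac14+e^{-2}<\tfrac12 .
$$

**Step 4: Counting.** Among the words of length $J$ over $q$ symbols, at most $2^Jq^{15J/16}$ agree with a given word in more than $J/16$ positions. Greedy selection thus produces at least $(q^{1/16}/2)^J\ge q^{J/32}$ words, any two of which agree in at most $J/16$ positions. Their output signals form the required family. ∎

#### 4.2.3 Binary networks

*Proof of Theorem 3.4.* Since $C_0n\le2^{n/2}$, choosing $C_0$ large ensures that $n$ exceeds any given absolute constant.

**Step 1: Upper bounds.** Every $G\in\mathfrak D$ has $W(G)\lesssim s$ and at most $s+1$ nodes. Each node is a sum, a product, or a leaf for one of the $n$ variables. Listing the edges shows that $\log|\mathfrak D|\lesssim s\log s$. There are at most $4^{s+1}$ rooted ordered trees with at most $s$ edges, so $\log|\mathfrak T|\lesssim s\log n$. All four upper bounds follow from Theorem 3.1(b).

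**Step 2: Seeds.** Take
$$
v=1/144,\qquad \kappa=2,\qquad h=\lfloor\tfrac14\log_2n\rfloor,\qquad q=\lfloor\lambda^{h/2}/8\rfloor .
$$
Then $q\ge2^{32}$ and $\log q\gtrsim\log n$. For $1\le i\le q$, let $a_i=i\sqrt v/q$, and define $a_i'\ge0$ by $(1+a_i^2)(1+a_i'^2)=1+v$. Relative to $Q_0=U\otimes U$, set
$$
1+A^i(x,y)=(1+a_ix)(1+a_i'y).
$$
This is a product of two binary leaves.

In the orthonormal system $(x,y,xy)$, the signal $A^i$ has nonnegative coefficients whose squares sum to $v$. Thus $Q_0[(A^i)^2]=v$ and $|A^i|\le\sqrt{3v}$. For $i\ne j$,
$$
0\le Q_0[A^iA^j]=v-\tfrac12\|A^i-A^j\|_2^2\le\Big(1-\frac1{2q^2}\Big)v .
$$
Since $1/(2q^2)\ge32\lambda^{-h}$, Proposition 3.3 applies.

**Step 3: Size of the tree.** We implement each reference term in (2) by one product node with its own leaves. After $i$ amplification levels there are $n_i=3\cdot2^i-1$ variables. The numbers of edges satisfy $s_0=2$ and $s_{i+1}=4s_i+9+n_{i+1}$, which gives $s_h\le8\cdot4^h$. A selection level adds one variable and changes an edge count $s'$ to $2s'+6$. Hence $\mathcal T_{h,b}$ has at most $14J$ edges.

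Choose the largest $b\ge0$ with $14J\le s/2$. Then $J>s/56$ and $b\le n/2$, so fewer than $n$ variables are used. Add a product node that joins $\mathcal T_{h,b}$ with uniform leaves on the remaining variables. Finally, add a root that mixes this node, with weight $t$, and a product of $n$ uniform leaves, with weight $1-t$. These additions cost at most $2n+2$ edges.

We obtain a single structure $G\in\mathfrak T$ such that $\mathcal P_G$ contains $(1+tA)U^{\otimes n}$ for every output signal $A$ and every $t\in[0,1]$. Proposition 3.3 and Lemma 2.5 give
$$
N^{\rm real}(\{G\},\varepsilon,1/3)\gtrsim\frac{J\log q}{\varepsilon^2}\gtrsim\frac{s\log n}{\varepsilon^2}.
$$
The class $\mathcal P_G$ also contains every product distribution. Distinguishing coins with success probabilities $1/2\pm2\varepsilon$ requires $c\log(1/(4\delta))/\varepsilon^2$ samples. Together, these bounds prove the first three lower bounds.

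**Step 4: Unknown DAGs.** Let $b$ be the largest integer with $2^b\le s/60$. For $0\le j\le b$, $a\in\{0,1\}^j$ and $\sigma=\pm1$, let $H_{a,\sigma}$ be the uniform distribution on
$$
\Big\{(y_0,\dots,y_j)\in\{\pm1\}^{j+1}:\ y_0\textstyle\prod_{i=1}^jy_i^{a_i}=\sigma\Big\}.
$$
For $j=0$ this is a leaf. For $j\ge1$,
$$
H_{(a,a_j),\sigma}=\tfrac12H_{a,\sigma}\otimes\mathbf 1_++\tfrac12H_{a,(-1)^{a_j}\sigma}\otimes\mathbf 1_- .
$$
With sharing, all these distributions are computed using at most $24\cdot2^b$ edges.

Given a map $\alpha:\{\pm1\}^b\to\{0,1\}^b$, build $b$ selection levels on variables $x$ and connect the slot indexed by $x$ to $H_{\alpha(x),+1}$. Discard unreachable nodes, and add the unused variables and the root as in Step 3. Since $2b+1<n$ and $30\cdot2^b+2n+2\le s$, the resulting structure belongs to $\mathfrak D$.

Before the final mixture, its signal is $A_\alpha=y_0\prod_iy_i^{\alpha(x)_i}\in\{\pm1\}$. The correlation of $A_\alpha$ and $A_{\alpha'}$ is the fraction of $x$ with $\alpha(x)=\alpha'(x)$. The greedy selection in the proof of Proposition 3.3, with $q=J=2^b$, gives a $(1,1,1/2)$-family whose size has logarithm at least $cb2^b\gtrsim s\log s$. Lemma 2.5 and the two-coin bound finish the proof. ∎

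#### 4.2.4 Gaussian leaves

*Proof of Theorem 3.5(a).* Put $u=1/200$, let $Q_0$ be a standard Gaussian measure, and let $h$ be sufficiently large.

**Step 1: Seeds for $d\ge2$.** Let $r=\lfloor d/2\rfloor$ and $\tau=u/\sqrt r$. For an orthogonal projection $\Pi$ of rank $r$, let $A_\Pi$ be the signal of $\mathcal N(0,I+\tau\Pi)$. Gaussian integration gives
$$
1+Q_0[A_\Pi A_{\Pi'}]=\det(I-\tau^2\Pi\Pi')^{-1/2}=\prod_{i=1}^r(1-\tau^2c_i^2)^{-1/2},
$$
where the $c_i$ are the cosines of the principal angles between the two ranges. Thus all correlations are nonnegative, and all variances equal
$$
v=(1-\tau^2)^{-r/2}-1\in[u^2/2,u^2].
$$
We have $\frac{1-\tau^2}{1-\tau^2c_i^2}\le e^{-\tau^2(1-c_i^2)}$ and $\|\Pi-\Pi'\|_F^2=2\sum_i(1-c_i^2)$. Hence
$$
v-Q_0[A_\Pi A_{\Pi'}]\ge1-e^{-\tau^2\|\Pi-\Pi'\|_F^2/4}\ge\tau^2\|\Pi-\Pi'\|_F^2/8 .
$$
Applying (F5) with $\zeta=16\lambda^{-h/2}$ gives $q$ seeds with $\gamma=\zeta^2/8=32\lambda^{-h}$ and $\log q\gtrsim d^2h$.

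For the fourth moment, write $1+A_\Pi=e^Y$. The quadratic polynomial $Y$ has variance at most $u^2/2$ and mean of modulus at most $u^2/4$. Gaussian hypercontractivity [20] therefore gives $\|Y\|_8\le7\|Y\|_2\le7u$. Also,
$$
Q_0[e^{8Y}]=\big((1+\tau)^7(1-7\tau)\big)^{-r/2}\le(1-49u^2)^{-1/2}\le2 .
$$
Since $|e^Y-1|\le|Y|(1+e^Y)$, Hölder's inequality yields $\|A_\Pi\|_4\le21u\le30\sqrt v$. We may take $\kappa=30$, and then $\kappa\sqrt v\le1/6$.

**Step 2: Seeds for $d=1$.** We use products of two leaves, namely $\mathcal N(\mu,I_2)$ with $q$ equally spaced means $\mu$ on a quarter circle of radius $u$. Then $Q_0[A_\mu A_{\mu'}]=e^{\langle\mu,\mu'\rangle}-1\ge0$ and $v=e^{u^2}-1$. Moreover,
$$
v-Q_0[A_\mu A_{\mu'}]\ge|\mu-\mu'|^2/2\gtrsim v/q^2,
$$
so we can take $q\asymp\lambda^{h/2}$. Here $Y=\langle\mu,x\rangle-u^2/2$ satisfies $\|Y\|_8\le7u$ and $Q_0[e^{8Y}]=e^{28u^2}\le2$. Thus $\kappa=30$ is again admissible.

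**Step 3: Replacing the bits.** Form $\mathcal T_{h,0}$ and mix it with its reference measure. As before, this tree has $O(4^h)$ edges. Proposition 3.3 gives a family to which Lemma 2.5 applies, with $\log M\gtrsim4^hd^2h$.

Now replace each binary variable $\sigma$ by an independent draw from $\mathcal N(\sigma Ke_1,I_d)$. Point-mass leaves become Gaussian leaves, and uniform binary leaves become mixtures of two Gaussian leaves. The number of edges at most triples.

This operation does not increase Kullback–Leibler divergence. As $K\to\infty$, the bits can be recovered with probability tending to one, so the pairwise total variation distances exceed $2\varepsilon$ for large $K$. The Fano argument in Lemma 2.5 is therefore unchanged. Choosing $h$ with $4^h\asymp s$ proves the claim. ∎

*Proof of Theorem 3.5(b).* Let $L=\frac16\log k$, $\omega=\cosh L-1$ and $Q=\mathcal N(0,I_d)$. For an orthonormal frame $\mathbf u=(u_1,\dots,u_k)$, the uniform mixture of the $2k$ Gaussians $\mathcal N(\pm\sqrt L\,u_j,I_d)$ has signal
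$$
A_{\mathbf u}(x)=\frac1k\sum_{j=1}^kg(\langle u_j,x\rangle),\qquad g(y)=e^{-L/2}\cosh(\sqrt L\,y)-1 .
$$
Under $Q$, the summands are independent and centered. They have variance $\omega\ge1$ and fourth moment at most $1+e^{6L}\le2k$. Hence $v=\omega/k$ and $Q[A_{\mathbf u}^4]\le5v^2$, so we may take $\kappa=2$.

Two frames have correlation
$$
\rho=\frac1k\sum_j\rho_j,\qquad\rho_j=\frac1\omega\sum_i\big(\cosh(L\langle u_i,u_j'\rangle)-1\big)\ge0 .
$$
The function $(\cosh(Ly)-1)/y^2$ increases with $|y|$, and $\sum_i\langle u_i,u_j'\rangle^2\le1$. Therefore $\rho_j\le1$. Call $j$ *close* if $|\langle u_i,u_j'\rangle|>1-2/L$ for some $i$. If $j$ is not close and $k$ is large, then
$$
\rho_j\le\frac{\cosh(L-2)-1}{\omega(1-2/L)^2}\le\frac14 .
$$
Thus $\rho>1/2$ requires at least $k/3$ close indices.

Fix $\mathbf u$ and draw $\mathbf u'$ uniformly. Given its predecessors, $u_j'$ is uniform on the unit sphere of a subspace of dimension $d'\ge d/2+1$. If $y$ is one coordinate of such a vector, then $1-y^2$ has law $\mathrm{Beta}(\frac{d'-1}2,\frac12)$, so $\Pr(1-y^2\le z)\le z^{(d'-1)/2}$. The conditional probability that $j$ is close is therefore at most $k(4/L)^{d/4}\le(8/L)^{d/4}$. It follows that
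$$
\Pr(\rho>1/2)\le2^k(8/L)^{kd/12}\le e^{-ckd\log L}.
$$
Greedy selection gives a $(v,2,1/2)$-family of size at least $e^{ckd\log L}$. For large $k$ we have $\varepsilon\le k^{-1/2}\le\sqrt v/68$, so Lemma 2.5 applies. Each distribution $(1+tA_{\mathbf u})Q$ is a mixture of $2k+1$ Gaussians with identity covariance. ∎

## 5 Conclusion

We determined the worst-case sample complexity of binary sum-product networks, and we extended near-linear upper bounds to arbitrary graphs, general leaves and misspecified targets. For a known graph, sharing nodes does not increase the worst-case rate. A logarithmic factor beyond the parameter count is unavoidable already for trees, because nested mixtures can make fine parameter differences matter collectively while each observation reveals little about them.

Three questions remain. First, our Gaussian bounds do not match when $d/\varepsilon$ is superpolynomial in the size of the network, and for a single mixture they leave a gap between an iterated logarithm and a logarithm. Second, the lower bounds concern the hardest structure of a given size. It would be useful to read off the rate of an individual structure from its graph. Third, our estimators are not computationally efficient, and it is natural to ask which structures admit efficient learners at these rates.

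## References

[1] I. Aden-Ali and H. Ashtiani. On the sample complexity of learning sum-product networks. *AISTATS*, 2020. arXiv:1912.02765.

[2] M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[3] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian and Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM*, 2020.

[4] Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 2017. See also [5].

[5] Y. Baraud and L. Birgé. Rho-estimators revisited: general theory and applications. *Ann. Statist.*, 2018.

[6] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

[7] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

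[8] T. Cover and J. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.

[9] A. Darwiche. A differential approach to inference in Bayesian networks. *J. ACM*, 2003.

[10] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[11] L. Devroye, A. Mehrabian and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Stat.*, 2020.

[12] D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 1995.

[13] Y. Ishigami and S. Tani. VC-dimensions of finite automata and commutative finite automata with k letters and n states. *Discrete Appl. Math.*, 1997.

[14] H. Kesten and B. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 1966.

[15] B. Khavari and G. Rabusseau. Lower and upper bounds on the VC-dimension of tensor network models. arXiv:2106.11827, 2021.

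[16] A. Lecestre. Robust estimation in finite mixture models. *ESAIM Probab. Stat.*, 2023.

[17] T. Liang and H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. *J. Amer. Statist. Assoc.*, 2022.

[18] W. Maass. Neural nets with superlinear VC-dimension. *Neural Comput.*, 1994.

[19] S. Mahalanabis and D. Štefankovič. Density estimation in linear time. *COLT*, 2008.

[20] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[21] A. Pajor. Metric entropy of the Grassmann manifold. In *Convex Geometric Analysis*, MSRI Publications 34, 1999.

[22] H. Poon and P. Domingos. Sum-product networks: a new deep architecture. *UAI*, 2011.

[23] V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[24] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

[25] A. Weihs and H. Schaeffer. Generalization bounds and statistical guarantees for multi-task and multiple operator learning with MNO networks. arXiv:2604.01961, 2026.

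[26] L. Yin and H. Zhao. On the expressive power of tree-structured probabilistic circuits. arXiv:2410.05465, 2024.

[27] H. Zhao, P. Poupart and G. Gordon. A unified approach for learning the parameters of sum-product networks. *NeurIPS*, 2016.
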